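# BREAKING TIES IN SHORTEST ROUTE FLOWS

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing on shortest paths can match any multicommodity flow, provided that traffic may be divided freely among paths of equal length. We ask how much is lost when each source-destination pair must have a unique shortest path. Congestion is measured by the largest traffic through a node.

Suppose that a flow uses shortest paths, and that every shortest path of a communicating pair has at most $h$ nodes. We show that a small change in the link lengths breaks all ties and multiplies the congestion by at most $4h^2$. For two-way links with symmetric lengths the factor is $8h$, which is best possible up to a constant.

We deduce that on an $n$-node two-way expander of bounded degree, every traffic matrix has lengths whose unique shortest paths come within $O(\log n)$ of the optimal multicommodity flow. On an arbitrary network they come within $\sqrt n$. Lengths meeting these bounds up to constant factors can be found in polynomial time.

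## Introduction

Gallager [1] proved that an aggregate flow cannot be reduced on some link without being increased on another exactly when it is a shortest route flow for some positive link lengths (see also [2]). The lengths do not determine the routing, however. They leave ties, and the traffic must be divided among the tied paths in suitable proportions. Gallager also showed that few alternate routes are needed for this. Our purpose is to bound the cost of having none, so that the lengths alone determine every route.

Consider a strongly connected network with $n\ge2$ nodes and $L$ directed links. It is *two-way* if the reverse of each link is also a link. Lengths on such a network are *symmetric* if each link is as long as its reverse. An *input* is a set of commodities. Commodity $i$ has a source, a different destination, and an arbitrary rate $r_i>0$. A *routing* divides each $r_i$ among simple paths from the source to the destination.

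The *load* of a node is the total rate on the paths that contain it, end nodes included. The *congestion* of a routing is its largest load, and OPT is the least congestion of any routing of the input.

> Definition: An assignment of positive lengths to the links is *tie-free* if every commodity has exactly one shortest path. Its congestion is that of the routing along these paths.

Our main result, Theorem 3, starts from a routing on shortest paths, under lengths for which no shortest path of a commodity has more than $h$ nodes. It gives tie-free lengths at a loss of $8h$ if the network is two-way and the lengths are symmetric, and $4h^2$ otherwise. These factors do not depend on $n$, on the degrees, or on the input. Theorem 1 shows that a loss of $(h+2)/4$ can be unavoidable.

Three further theorems compare tie-free lengths with routings that need not use shortest paths.

* On every network, congestion $\sqrt n\cdot\mathrm{OPT}$ is attainable (Theorem 2).
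* On a two-way network with flow number $\varphi$ and node expansion $\psi$, both defined later, congestion $O(\varphi+\psi^{-1}\log n)\cdot\mathrm{OPT}$ is attainable for every input. For general directed networks the factor is squared (Theorem 4).
* On every network, a routing whose paths have at most $h$ nodes can be matched within a factor $2^{O(\sqrt{\log n\log h})}$ (Theorem 5).

If at most $\Delta$ links enter or leave each node, then the congestion lies between the largest link flow and $\Delta$ times that flow. The upper bounds therefore apply to link utilization under equal link capacities, with an extra factor $\Delta$.

Some restriction on capacities and degrees is necessary. Fortz and Thorup [3] and Lorenz et al. [4] found linear gaps in link utilization between standard Internet routing rules and optimal flows. For unique shortest paths with general capacities, Bley [5] found gaps of order $n^2$, proved that approximation within $n^{1-\epsilon}$ is NP-hard, and gave an $O(L)$ approximation. We know of no earlier polylogarithmic bound for tie-free lengths and arbitrary inputs, even on bounded degree expanders.

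Standard rounding methods do not give such a bound. Randomized rounding [6] selects one path for each commodity. The confluent flow algorithms of [7,8], which also measure node loads, select one next node for all traffic with a common destination. Neither makes the chosen paths uniquely shortest for a single set of lengths. That is a global condition, which can fail even when every two paths are compatible [9,10], and can fail by a polynomial factor in length [11]. We shall instead minimize a function of the aggregate flow whose minimizers satisfy the condition automatically.

## Ties and Meetings of Paths

We begin with an example, a mirrored form of the binary tree familiar from confluent flows [7,8]. Let $\Gamma_0$ consist of an entry node and an exit node joined by a two-way link. To form $\Gamma_k$, take two copies of $\Gamma_{k-1}$, join a new entry to their entries, and join their exits to a new exit, again by two-way links. Send rate 1 from the entry of $\Gamma_k$ to its exit. Send rate $1/2$ from the entry to the exit of every smaller copy inside it.

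With unit lengths, the shortest paths of these commodities have at most $2k+2$ nodes. If all traffic divides equally at each fork, then every copy carries total rate 1, and every load is 1.

Now take any tie-free lengths. The path of the outermost commodity crosses nested copies of $\Gamma_{k-1},\ldots,\Gamma_0$, each from entry to exit. Its portion in each copy is a shortest path, so the commodity of that copy must follow it. The innermost nodes therefore have load $1+k/2$. This gives the following theorem.

**Theorem 1:** For each even $h\ge2$ there is a two-way network with $2^{h/2+1}-2$ nodes, each with at most three neighbors, and an input with these properties. Under unit lengths, the shortest paths of the commodities have at most $h$ nodes and support a routing of congestion 1. Every tie-free assignment has congestion at least $(h+2)/4$.

For the upper bounds, fix positive lengths $d$, and let $\mathscr P_i$ be the set of shortest paths of commodity $i$. In the *symmetric case*, where the network is two-way and $d$ is symmetric, an *edge* means a link together with its reverse. Otherwise an edge means a link.

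We use vectors with one component for each node and each edge, and identify a path with its incidence vector. The node part of a vector $y$ is written $\hat y$. Define

$$B(y,y')=\sum_{\text{nodes }v}y_vy'_v-\sum_{\text{edges }e}y_ey'_e,\qquad M(y)=B(y,y).\tag{1}$$

The nodes and edges common to two paths $P,Q$ form a forest, and $B(P,Q)$ is its number of components. We call it the number of *meetings* of $P$ and $Q$. It is nonnegative, it is at least 1 if the paths share a node, and $B(P,P)=1$. Distinct paths with the same source and destination meet at least twice. Hence

$$M(P-P')=2-2B(P,P')\le-2\qquad\text{for distinct }P,P'\in\mathscr P_i.\tag{2}$$

Moreover, if $y$ is a nonnegative combination of paths, then

$$y_v\le B(P,y)\le\hat P^{T}\hat y\quad\text{for each node }v\text{ of }P,\qquad y_v^2\le M(y)\quad\text{for every node }v.\tag{3}$$

> Definition: A *representation* of $y$ with totals $m_i>0$ is an expression $y=\sum_i\sum_{P\in\mathscr P_i}g_PP$ in which $g\ge0$ and $\sum_{P\in\mathscr P_i}g_P=m_i$. A vector having such a representation is *unsplit* for these totals if every such representation uses just one path for each commodity.

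**Lemma 1:** Suppose that $y=\sum_im_iP_i$, with $P_i\in\mathscr P_i$, is unsplit for the totals $m_i$. Then there are tie-free lengths, arbitrarily close to $d$, whose shortest paths are the $P_i$. In the symmetric case these lengths are symmetric.

Proof: The vectors having representations with totals $m_i$ form a polytope. If $y$ were the midpoint of two distinct points of it, the average of their representations would use two paths for some commodity. Thus $y$ is a vertex, and is the unique minimizer of some linear function $\xi^Ty$. Replacing one $P_i$ at a time shows that $\xi^TP_i<\xi^TP$ for every other $P\in\mathscr P_i$.

Add $\epsilon\,(\xi_e+(\xi_u+\xi_v)/2)$ to the length of each link $(u,v)$, where $e$ is its edge. The length of a path $P$ changes by $\epsilon\,\xi^TP$ plus a term depending only on its ends. For small $\epsilon>0$ the lengths stay positive, and the paths of commodity $i$ outside $\mathscr P_i$ stay longer than $P_i$. ∎

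The totals in this lemma need not equal the rates, and the next section depends on that freedom. Taking them equal already gives a bound for all networks.

**Theorem 2:** Every network and input admit tie-free lengths with congestion at most $\sqrt n\cdot\mathrm{OPT}$.

Proof: Among routings of congestion OPT, take one with the least total link flow. The load of a node is the input there plus the flow on its incoming links, so reducing link flows never increases congestion. Hence no link flow of this routing can be reduced without increasing another. By Theorem 3 of [1], quoted in the introduction, a routing with the same link flows uses only shortest paths for some positive $d$. Let $x$ be its vector.

Let $y$ minimize $M$ among vectors having representations with totals $r_i$. If a representation of $y$ used distinct $P,P'\in\mathscr P_i$, then both $y\pm\delta(P-P')$ would be feasible for small $\delta>0$. By (2), one of them would have smaller $M$. So $y$ is unsplit, and Lemma 1 applies. Finally, by (1) and (3),

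$$y_v^2\le M(y)\le M(x)\le n\cdot\mathrm{OPT}^2.\qquad∎$$

Using concavity along special directions is the idea of pipage rounding [12]. The function $M$ also resembles the potential of a congestion game [13], in which a commodity pays for the traffic that it meets.

## A Quadratic Programming Approach to Tie Breaking

**Theorem 3:** Let $d$ be positive lengths under which every shortest path of every commodity has at most $h$ nodes. Suppose that some routing on these paths has congestion $C$. Then there are tie-free lengths, arbitrarily close to $d$ and selecting paths that are shortest for $d$, with congestion at most $4h^2C$. If the network is two-way and $d$ is symmetric, the new lengths can be taken symmetric, with congestion at most $8hC$.

Discussion: At the minimizer used for Theorem 2, a commodity meets no more traffic than it would on its original routes. Those routes may themselves have become heavily loaded, however, and many such commodities might then crowd onto one node. To prevent this, we inflate the rate of each commodity in proportion to the traffic on and around its original routes. A commodity then tolerates a large inflated load only if its own rate is correspondingly inflated, which bounds the true load. The inflation is linear, so the feasible set remains a polytope. It is also weak enough to preserve the concavity in (2).

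The proof follows three lemmas. Scale the rates so that $C=1$. Each path has at least two nodes, so $h\ge2$ and $\sum_ir_i\le n/2$. Put $\Lambda=8h$ in the symmetric case and $\Lambda=4h^2$ otherwise, and let

$$\gamma=\frac{4h}{3\Lambda}\le\frac16.$$

Let $p_i$ be the vector whose component at node $v$ is the fraction of commodity $i$ passing through $v$ in the given routing. The components of $p_i$ sum to at most $h$, and each component of $\sum_ir_ip_i$ is at most 1. Consequently

$$A=\sum_ir_i\,p_ip_i^T$$

is a symmetric nonnegative matrix with row sums at most $h$. All inequalities between vectors or matrices below are componentwise.

**Lemma 2:** There is a symmetric nonnegative matrix $S$, with row sums at most $4/3$, such that

$$S=I+SAS/\Lambda.\tag{4}$$

Proof: Put $S_0=I$ and $S_{k+1}=I+S_kAS_k/\Lambda$. By induction these matrices are symmetric, nonnegative and nondecreasing. Their row sums stay at most $4/3$, because $1+(4/3)^2h/\Lambda\le11/9$. Take their limit. ∎

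Define the linear functions $\ell_i(y)=p_i^TS\hat y/\Lambda$. For every shortest path $P$ of a commodity,

$$\ell_i(P)\ge0,\qquad\sum_ir_i\ell_i(P)\le\gamma.\tag{5}$$

Let $\mathscr Y$ be the set of vectors $y$ having a representation with the totals

$$m_i=r_i\,(1+\ell_i(y)).\tag{6}$$

Representations of a point of $\mathscr Y$, and the word unsplit, will always refer to these totals. Note that $m_i\ge r_i$.

The conditions (6) are linear in the path weights $g$. Summing them and using (5) gives $\sum g_P\le n/2+\gamma\sum g_P$, so $\sum g_P\le n$. Thus $\mathscr Y$ is a polytope.

Choose any one path $Q_j\in\mathscr P_j$ for each commodity. By (5), the matrix $T_{ij}=r_i\ell_i(Q_j)$ is nonnegative, with column sums at most $\gamma$. For any vector $t^0$, the system

$$t=t^0+Tt\tag{7}$$

therefore has the unique solution $t=\sum_{k\ge0}T^kt^0$, and $\|t\|_1\le\frac65\|t^0\|_1$. Taking $t^0=r$ shows that exactly one point of $\mathscr Y$ has a representation using only the chosen paths. In particular, $\mathscr Y$ is nonempty.

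Our quadratic program is to minimize $M$ over $\mathscr Y$.

**Lemma 3:** If $y\in\mathscr Y$ is not unsplit, there is a vector $\zeta$ such that $M(\zeta)<0$ and $y\pm\delta\zeta\in\mathscr Y$ for all small $\delta>0$.

Proof: Take a representation that uses distinct paths $P,P'$ of one commodity. Form a list consisting of these two paths and one used path $Q_j$ for each commodity $j$. Let $\mu$ be the largest number of meetings between two listed paths, so that $2\le\mu\le h$.

In the symmetric case we first arrange that $B(P,P')=\mu$. Take listed paths $R,Q$ that meet $\mu$ times. Let $u,v$ be the first and last nodes of $R$ lying on $Q$. The portions of $R$ and $Q$ between $u$ and $v$ are shortest paths, so by symmetry they have equal length. Exchange these portions, reversing them if necessary. The resulting walks $R',Q'$ have the same ends and lengths as $R,Q$. Since lengths are positive, they are simple shortest paths, and $R'+Q'=R+Q$.

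Every common node of $R$ and $Q$ lies in the exchanged portion of $R$. It also lies in that of $Q$, since otherwise $Q'$ would visit it twice. The two portions therefore meet $\mu$ times, and so do $R$ and $R'$.

Move a small equal weight from $R$ to $R'$ and from $Q$ to $Q'$. This gives a representation of $y$ that uses $R'$ as well as all listed paths. Add $R'$ to the list and take $(P,P')=(R,R')$. If the addition has increased $\mu$, repeat. The process stops within $h$ rounds, with $B(P,P')=\mu$.

In either case, now solve (7) with $t^0_j=r_j\ell_j(P-P')$, and set

$$\zeta=P-P'+\sum_jt_jQ_j.$$

Then $t_j=r_j\ell_j(\zeta)$. Changing the path weights by $\pm\delta$ times the coefficients in this expression thus preserves (6). For small $\delta$ it also preserves nonnegativity, so $y\pm\delta\zeta\in\mathscr Y$.

Let $\tau=\|t\|_1$. By (5), $\|t^0\|_1\le2\gamma$, and so $\tau\le12\gamma/5$. All meeting numbers of listed paths lie between 0 and $\mu$. In particular $|B(P-P',Q_j)|\le\mu$. Expanding $M(\zeta)$ gives

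$$M(\zeta)\le2-2B(P,P')+\mu\,(2\tau+\tau^2).\tag{8}$$

In the symmetric case $\tau\le2/5$, and the right side is at most $2-26\mu/25<0$. Otherwise $\tau\le4/(5h)$, and it is at most $-2+8/5+16/(25h)<0$. ∎

We next bound the true loads. For $y\in\mathscr Y$, let

$$G(y)=M(y)-\min_{y'\in\mathscr Y}B(y',y)\ \ge0.\tag{9}$$

This measures how far $y$ is from satisfying the first order condition for a minimum.

**Lemma 4:** Suppose that $y\in\mathscr Y$ has the representation $y=\sum_im_iP_i$, with one path for each commodity. The routing that sends the true rate $r_i$ along $P_i$ has congestion at most $\Lambda+G(y)$.

Proof: We introduce dual variables as one does for a discounted Markov decision problem [14]. Define $c_i$ and $f(P)$ by

$$c_i=\min_{P\in\mathscr P_i}f(P),\qquad f(P)=B(P,y)+\sum_jr_j\ell_j(P)\,c_j.\tag{10}$$

By (5), this is a fixed point equation for a contraction in the maximum norm. The contraction preserves nonnegativity, so there is a solution $c\ge0$.

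Let $y'\in\mathscr Y$ have path weights $g'$. In the sum of the terms $g'_P(f(P)-c_i)$, the quantities $r_jc_j\ell_j(y')$ cancel because of (6). This leaves

$$B(y',y)=\sum_ir_ic_i+\sum_i\sum_{P\in\mathscr P_i}g'_P\,(f(P)-c_i).$$

The last sum is nonnegative. By (7), some point of $\mathscr Y$ uses only paths attaining the minima in (10), and for that point the sum is zero. Comparing with $y'=y$, we obtain

$$G(y)=\sum_im_i\,(f(P_i)-c_i).\tag{11}$$

To bound $c_i$, put

$$q=\hat y+\frac1\Lambda\,S\sum_jr_jc_jp_j.$$

By (3) and the symmetry of $S$, we have $f(P)\le\hat P^Tq$. Averaging over the paths of commodity $j$ in the given routing yields $c_j\le p_j^Tq$. Substituting this into the definition of $q$ gives

$$q\le\hat y+(SA/\Lambda)\,q.$$

By (4), the vector $S\hat y$ satisfies the same relation with equality. Hence

$$q-S\hat y\le(SA/\Lambda)\,(q-S\hat y).\tag{12}$$

The matrix $SA/\Lambda$ is nonnegative, with row sums at most $\gamma<1$. The largest component of $q-S\hat y$ therefore cannot be positive, and

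$$c_i\le p_i^TS\hat y=\Lambda\,\ell_i(y).\tag{13}$$

By (11), the commodities with $f(P_i)-c_i>1$ have total rate at most $G(y)$. Now fix a node $v$, and let $i$ be any other commodity whose path contains $v$. By (3), (10), (13) and (6),

$$y_v\le B(P_i,y)\le f(P_i)\le\Lambda\ell_i(y)+1\le\Lambda\,m_i/r_i.\tag{14}$$

Thus $r_i\le\Lambda m_i/y_v$. The totals $m_i$ of all commodities through $v$ sum to $y_v$, so these other commodities contribute at most $\Lambda$ to the load of $v$. ∎

Proof of Theorem 3: Let $y$ minimize $M$ over $\mathscr Y$. Since

$$M(y+\delta\zeta)+M(y-\delta\zeta)=2M(y)+2\delta^2M(\zeta),$$

Lemma 3 shows that $y$ is unsplit, say $y=\sum_im_iP_i$. By Lemma 1, the $P_i$ are the unique shortest paths for lengths arbitrarily close to $d$.

Because $\mathscr Y$ is convex, minimality also gives $B(y'-y,y)\ge0$ for every $y'\in\mathscr Y$. Thus $G(y)=0$, and by Lemma 4 the new lengths have congestion at most $\Lambda$. ∎

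## Length Assignments with Few Hops

The lengths associated with an optimal flow may have shortest paths with many nodes, even in a network of small diameter. To apply Theorem 3, we give up some congestion in return for lengths whose shortest paths have few nodes.

Assign a price $\lambda_v\ge1$ to each node, and give link $(u,v)$ the length $(\lambda_u+\lambda_v)/2$. These lengths are symmetric on a two-way network. Their shortest paths are the paths of least total node price.

Let $D(u,w)$ be that least price, counting both ends, with the convention $D(u,u)=0$. Then $D$ satisfies the triangle inequality, and each $D(u,w)$ is concave and nondecreasing in $\lambda$. Let $D_i$ be its value for the ends of commodity $i$, and put $U(\lambda)=\sum_ir_iD_i$. Writing $|\lambda|=\sum_v\lambda_v$ and pricing an optimal routing, we find

$$U(\lambda)\le\mathrm{OPT}\cdot|\lambda|.\tag{15}$$

**Lemma 5:** Suppose that the one-sided derivative of $U$ at $\lambda$ in every direction $\sigma\ge0$ is at most $\beta|\sigma|$. Then some routing on the shortest paths for $\lambda$ has congestion at most $\beta$.

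Proof: The derivative equals the minimum of $\sigma^Tx$ over the load vectors $x$ of such routings. Apply the minimax theorem, with $\sigma$ ranging over nonnegative vectors of sum 1. ∎

> Definition: The *flow number* $\varphi$ is the value of OPT for the input with rate $1/n$ between every ordered pair of distinct nodes. The *expansion* $\psi$ is the largest number in $(0,1]$ such that every set $X$ of at most $n/2$ nodes has at least $\psi|X|$ out-neighbors outside $X$ and at least $\psi|X|$ in-neighbors outside $X$.

The first parameter is a node version of the flow number of Kolman and Scheideler [15], who used it to shorten the paths of a flow. Here we need the stronger conclusion that the short paths are also shortest for a common set of lengths.

**Theorem 4:** Let $H=176\varphi+32\psi^{-1}\log_2(20n)$. Every input admits tie-free lengths with congestion at most $16H^2\cdot\mathrm{OPT}$. On a two-way network it admits symmetric tie-free lengths with congestion at most $32H\cdot\mathrm{OPT}$.

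Discussion: A family of two-way networks with bounded degree and with $\psi$ bounded away from zero has $\varphi=O(\log n)$, by the theorem of Leighton and Rao [16]. On these expanders the loss is $O(\log n)$, for node loads and link flows alike.

In any network, the uniform input sends at least $|X|/2$ through the out-neighbors of a set $X$ of at most $n/2$ nodes, and likewise through its in-neighbors. Thus $\psi\ge1/(2\varphi)$, and $H=O(\varphi\log n)$. In a vertex-transitive network, dividing the uniform input equally among minimum hop paths makes all loads equal, so $\varphi$ is at most the diameter plus one. The loss is therefore polylogarithmic on every vertex-transitive network of polylogarithmic diameter.

Proof of Theorem 4: Scale so that $\mathrm{OPT}=1$. By Theorem 3, it suffices to find prices whose shortest paths have at most $H$ nodes and support a routing of congestion at most 4. Define

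$$\rho^+(v)=\frac1n\sum_wD(v,w),\qquad\rho^-(v)=\frac1n\sum_wD(w,v),\qquad\rho=\rho^++\rho^-.$$

Put $\kappa=44\varphi$ and $\epsilon=\psi/8$, and write $a_+=\max(a,0)$. We first show that

$$\epsilon\sum_v(\rho(v)-\kappa)_+\le|\lambda|/2\qquad\text{whenever }|\lambda|\le11n.\tag{16}$$

Applying (15) to the uniform input gives $\sum_v\rho^+(v)\le11\varphi n$. Hence the set $Z$ where $\rho^+\le22\varphi$ contains at least half the nodes. Let $e(v)$ be the least price of a path from $v$ to $Z$, not counting $v$ itself, so that $e=0$ on $Z$. Then

$$\rho^+(v)\le22\varphi+\lambda_v+e(v).$$

For $t\ge0$, the set $X_t=\{v:e(v)>t\}$ has at most $n/2$ nodes. Each out-neighbor $w$ outside it satisfies $e(w)\le t<e(w)+\lambda_w$. Integrating the expansion inequality over $t$ gives $\psi\sum_ve(v)\le|\lambda|$. Therefore

$$\sum_v(\rho^+(v)-22\varphi)_+\le2|\lambda|/\psi.$$

Adding the corresponding inequality for $\rho^-$ proves (16).

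For a set $W$ of nodes, consider maximizing

$$\Phi=U(\lambda)+|\lambda|-5|\pi|$$

over $\lambda\ge1$ and $\pi\ge0$, subject to $|\lambda|\le11n$ and

$$\lambda_v\le1+\pi_v+\epsilon(\rho(v)-\kappa)\ \ \text{for }v\in W,\qquad\lambda_v\le1+\pi_v\ \ \text{for }v\notin W.\tag{17}$$

Summing (17) and using (16) gives $|\lambda|\le2n+2|\pi|$. By (15), it follows that $\Phi\le4n-|\pi|$. Every feasible point with $\Phi\ge0$ thus has $|\pi|\le4n$ and $|\lambda|\le10n$. In particular, if such a point exists, the maximum is attained.

Start with $W$ empty. The point $\lambda=1$, $\pi=0$ is feasible and has $\Phi\ge0$. Take a maximizer, and stop if

$$\lambda_v\ge\epsilon(\rho(v)-\kappa)\qquad\text{for all }v.\tag{18}$$

Otherwise replace $W$ by $\{v:\rho(v)>\kappa\}$. No right side in (17) decreases, and a node violating (18) now has slack greater than 1. Raising its price by 1 preserves feasibility and raises $\Phi$ by at least 1. Take a maximizer for the new $W$ and repeat. Since $\Phi\le4n$, after at most $4n$ repetitions we have a maximizer satisfying (18).

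At this point, adding the same small vector $\delta\sigma\ge0$ to $\lambda$ and $\pi$ preserves feasibility. The derivative of $U$ in direction $\sigma$ is therefore at most $4|\sigma|$. Lemma 5 supplies a routing on shortest paths with congestion at most 4.

It remains to count the nodes of a shortest path. Suppose that $N_k\ge2$ of them have prices in $[2^k,2^{k+1})$, and let $u,w$ be the first and last of these. The portion between $u$ and $w$ is itself shortest. Averaging the triangle inequality over intermediate nodes, and then using (18), gives

$$2^kN_k\le D(u,w)\le\rho^+(u)+\rho^-(w)\le2\kappa+2^{k+2}/\epsilon.$$

So $N_k\le2^{1-k}\kappa+4/\epsilon$, a bound that also holds when $N_k\le1$. All prices lie between 1 and $10n$. Summing over $k$, we find at most $4\kappa+(4/\epsilon)\log_2(20n)=H$ nodes on the path. ∎

A poorly connected network may still carry a particular input on short paths. A weaker bound then holds with no assumption on the topology.

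**Theorem 5:** Suppose that some routing has congestion $C$ and uses paths of at most $h$ nodes, not necessarily shortest for any lengths. For every integer $k\ge1$ there are tie-free lengths with congestion at most $16\lceil n^{1/k}\rceil h^{2k+2}C$. On a two-way network the bound is $16\lceil n^{1/k}\rceil h^{k+1}C$.

Proof: Scale so that $C=1$, and put $\beta=\lceil n^{1/k}\rceil\ge2$. Let $E(t)=\sum_v(\lambda_v-t)_+$, and maximize $U(\lambda)-\beta E(1)$ over $\lambda\ge1$. The objective is nonnegative at $\lambda=1$, and by (15) it is at most $n-E(1)$. A maximizer therefore exists and has $E(1)\le n$. By Lemma 5, its shortest paths support a routing of congestion at most $\beta$.

Truncate all prices at a level $t\ge1$. This reduces $\beta E(1)$ by $\beta E(t)$, and it reduces each $D_i$ by at most $(D_i-t)_+$. For each path $P$ that the given routing uses for commodity $i$,

$$(D_i-t)_+\le\sum_{v\in P}(\lambda_v-t/h)_+.$$

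Summing over that routing shows that $U$ falls by at most $E(t/h)$. Maximality now gives $\beta E(t)\le E(t/h)$, and hence $E(h^k)\le n/\beta^k\le1$.

All prices therefore lie between 1 and $2h^k$. Thus $D_i\le2h^{k+1}$, and no shortest path of a commodity has more than $2h^{k+1}$ nodes. Apply Theorem 3. ∎

For $h\le n$, the choice $k=\lceil\sqrt{\log n/\log h}\,\rceil$ gives the factor $2^{O(\sqrt{\log n\log h})}$ stated in the introduction.

## Computing the Lengths

The function $M$ is not convex, but we do not need its global minimum. By Lemma 4, an unsplit point with small $G$ is enough.

**Theorem 6:** For rational data, tie-free lengths meeting the congestion bound of Theorem 2 can be found in polynomial time. The same holds for Theorem 3 with the factors $8h+1$ and $4h^2+1$, and for Theorems 4 and 5 with their bounds doubled.

Proof: We use the standard polynomial time results for rational polyhedra [17], and we may assume $h\le n$.

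First replace $S$ by an iterate $S_k$ from Lemma 2. Each iteration reduces the largest row sum of the error by a factor of at least 3. Thus $k=O(\log n)$ gives a rational matrix of polynomial size whose entries are within $\eta=1/(2h^2n)$ of those of $S$. Since $S_k\le S$,

$$S_k+\eta J\ge I+S_kAS_k/\Lambda,$$

where $J$ is the matrix of ones. Equation (4) was used only to obtain (12), whose right side now gains at most $\eta\|\hat y\|_1\le\eta hn$ in each component. The bound (13) increases by at most $\frac65\eta h^2n<1$. Because $\Lambda\ge2$, the conclusion $y_v\le\Lambda m_i/r_i$ of (14) is unchanged. Lemmas 3 and 4 remain valid.

Path weights can be described by a flow for each commodity on its acyclic network of shortest paths. Hence $\mathscr Y$ is the projection of a linear system of polynomial size. Given $y\in\mathscr Y$, maximize the flow of each commodity on each link over the representations of $y$. Average the results and decompose them into paths. This produces a representation that splits a commodity whenever one exists.

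In that event, the proof of Lemma 3 constructs $\zeta$ in polynomial time. The line through $y$ in direction $\zeta$ meets $\mathscr Y$ in a segment. Move to the end of the segment with smaller $M$. By concavity $M$ does not increase, and the new point lies on a face of lower dimension. At most $n+L$ moves reach an unsplit point.

Each direction is determined by a list of paths. The step sizes solve a triangular system formed from these directions and from facet inequalities of $\mathscr Y$. All numbers in this sequence of moves therefore have polynomial size.

At an unsplit point $y$, find by linear programming a point $y'$ attaining the minimum in (9). Stop if $G(y)\le1$. Otherwise take a Frank-Wolfe step [18] to $y+\theta(y'-y)$, with $\theta=1/(2hn^2)$. We have $0\le M\le hn^2$ on $\mathscr Y$ and $B(y,y')\ge0$. The change in $M$ is thus

$$-2\theta G(y)+\theta^2M(y'-y)\le-2\theta+2hn^2\theta^2=-\theta.$$

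Return to an unsplit point as before, and repeat. There are at most $2h^2n^4$ rounds. An unsplit point is determined by its paths through (7), so the sizes of the numbers do not accumulate between rounds.

When the process stops, Lemma 4 gives congestion at most $\Lambda+1$. Lengths that make the final paths uniquely shortest exist by Lemma 1, and can be found by linear programming [9].

For Theorem 2, the initial routing and lengths come from linear programs. We then need only the moves to an unsplit point, with $\zeta=P-P'$. The maximizations in Theorems 4 and 5 are also linear programs, because each distance is a minimum of linear functions of $\lambda$. Violated constraints are found by shortest path computations. ∎

Two gaps remain. For directed networks, the worst loss from breaking ties lies between order $h$ and order $h^2$. For networks whose routes must be long, such as large grids, we have no polylogarithmic bound. Over all networks, Theorems 1 and 2 place the worst ratio to OPT between $\Omega(\log n)$ and $\sqrt n$.
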